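# On the Minimizers of Cost-Sensitive SVMs with Unconstrained Features: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temperature-adjusted cross-entropy losses change the geometry that a model learns from label-imbalanced data. Behnia, Kini, Vakilian and Thrampoulidis determined this geometry for two such losses by solving the associated non-convex max-margin problems. Their proof combines semidefinite duality, an explicit singular value decomposition, and a reduction to an earlier theorem. We give a short, self-contained proof that treats both losses at once. Completing a square writes the objective as a constant plus three terms that are nonnegative on the feasible set, and the minimizers are read off by setting these terms to zero. The one sign condition needed follows from factoring a difference of two squares. The argument computes no spectrum and applies unchanged to arbitrary class sizes and temperatures.

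## 1 Introduction

Networks trained past zero error on balanced data tend to map each class to a single embedding, and these embeddings form a regular simplex [PHD20]. Label imbalance distorts the simplex [FHLS21, TKVB22]. Multiplicative adjustments of the logits [YCZC20, KPOT21] offer a way to control the distortion.

Behnia et al. [BKVT23] made this control explicit for the class-dependent temperature (CDT) and label-dependent temperature (LDT) losses. Each loss has an associated cost-sensitive support-vector machine (CS-SVM). Their main theorem describes the global minimizers of both CS-SVMs through the *simplex-encoded-labels interpolation* (SELI) geometry. This paper proves that theorem by elementary linear algebra.

**Contributions.** We prove all three parts of [BKVT23, Thm. 1] under the original hypotheses. The proof has two steps.

1. A certain $k\times k$ matrix $T$ has negative off-diagonal entries (Lemma A.1).
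2. One identity, Eqn. (9), then gives the optimal value, the collapse of the embeddings, and all their inner products with each other and with the classifiers.

We use no convex relaxation, dual program, optimality conditions, nuclear-norm facts, or explicit singular vectors. No result from the literature below is assumed.

**Example.** Take $k$ classes with one example each and all temperatures equal to one. Let $W$ and $H$ have as columns the classifiers $w_c$ and the embeddings $h_c$, and let $P=I-\frac1k\mathbf 1\mathbf 1^T$. Expanding $\|H-WP\|_F^2$ gives

$$
\|W\|_F^2+\|H\|_F^2=2(k-1)+\tfrac1k\|W\mathbf 1\|^2+\|H-WP\|_F^2+\tfrac2k\sum_{j}\sum_{c\ne j}\big((w_j-w_c)^Th_j-1\big).
$$

If all margins $(w_j-w_c)^Th_j$ are at least one, the cost is at least $2(k-1)$. Equality forces $H=W$ and $W^TW=P$, which is the regular simplex. The general proof is this computation with $T$ in place of $P$.

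**Related works.** The balanced max-margin problem was solved in [JLZ+21]. Thrampoulidis et al. [TKVB22] introduced the SELI geometry for data with two class sizes, and [BKVT23] extended their method to CDT and LDT. Both certify optimality through the signs of the polar factor of the optimal logit matrix. We owe this idea to them: our $T$ is that polar factor, up to rescaling and repeating columns. Hong and Ling [HL23] study the different problem of cross-entropy with finite regularization.

The closest later work is by Abrahao [Abr26, Thm. 2], who treats arbitrary class sizes with a weight $a_c$ on the squared norm of each classifier. This is the CDT problem with $\delta_c=a_c^{-1/2}$, so we claim no priority for going beyond two class sizes. That proof also follows the primal–dual route. It has a dual-structure lemma, a zero-gap identity, and a sign condition obtained by factoring the logits through an orthogonal projection. The same projection appears here. Our comparison rests on the outline in the main text of [Abr26]; we have not examined its appendix.

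Two further ingredients are classical. Completing a square is a standard way to derive the variational formula for the nuclear norm (for the formula, see [RFP10, Lem. 5.1]). Eqn. (10) is the maximum principle for graph Laplacians. Lemma A.1 is also related to the theory of square roots of M-matrices [AS82]. In our case the matrix under the root is diagonal minus rank one, which permits a direct argument with no series, integral or iteration.

**Notation.** We write $[k]=\{1,\dots,k\}$, $e_c$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The entries of a matrix $X$ are $X[c,j]$ and its pseudoinverse is $X^\dagger$. If $X$ is positive semidefinite, $X^{1/2}$ is its positive semidefinite square root. A vector is *positive* if all its entries are. The symbol $\propto$ means equality up to a positive scalar.

## 2 Background

There are $k\ge2$ classes and $n$ examples with labels $y_i\in[k]$. Class $c$ has $n_c\ge1$ examples and a temperature $\delta_c>0$. In the unconstrained features model [MPP20, FHLS21], the classifiers $W=[w_1,\dots,w_k]\in\mathbb R^{d\times k}$ and the embeddings $H=[h_1,\dots,h_n]\in\mathbb R^{d\times n}$ are free variables. The two CS-SVMs minimize $\|W\|_F^2+\|H\|_F^2$ subject, respectively, to

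$$
\text{CDT:}\qquad(\delta_{y_i}w_{y_i}-\delta_cw_c)^Th_i\ge1,\qquad i\in[n],\ c\ne y_i, \tag{1a}
$$

$$
\text{LDT:}\qquad\delta_{y_i}(w_{y_i}-w_c)^Th_i\ge1,\qquad i\in[n],\ c\ne y_i. \tag{1b}
$$

Let $\mu_c$ be the mean of the embeddings in class $c$. We set $M=[\mu_1,\dots,\mu_k]$, $D=\operatorname{diag}(\delta_1,\dots,\delta_k)$ and $N=\operatorname{diag}(n_1,\dots,n_k)$.

**Prior art: Relaxation and duality.** For CDT, [BKVT23] lifts (1a) to a semidefinite program, forms the dual, and solves a relaxation of the dual using a lemma of [TKVB22]. To justify this second relaxation, it computes the singular value decomposition (SVD) of the candidate logits and checks signs block by block. Complementary slackness and a tightness argument then recover the minimizers. For LDT, it proves collapse separately, passes to an auxiliary dataset, and invokes the main theorem of [TKVB22].

## 3 A Common View of CDT and LDT

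**One family of constraints.** Define the positive unit vector $u\in\mathbb R^k$ by

$$
u\propto D^{-1}\mathbf 1\quad\text{for CDT},\qquad\qquad u\propto\mathbf 1\quad\text{for LDT}.
$$

For each example, define the residual

$$
r_i:=\delta_{y_i}W^Th_i-e_{y_i}\in\mathbb R^k .
$$

Subtract $1$ from both sides of (1a) or (1b) and divide by $u_{y_i}$. For either loss, the constraint becomes

$$
\frac{r_i[y_i]}{u_{y_i}}-\frac{r_i[c]}{u_c}\ \ge\ 0 . \tag{2}
$$

For CDT this uses $u_{y_i}/u_c=\delta_c/\delta_{y_i}$. Thus the two problems differ only in the choice of $u$.

**Two matrices.** With $P:=I-uu^T$ and $A:=ND^{-2}$, let

$$
S:=(PAP)^{1/2},\qquad T:=S^\dagger .
$$

Since $A$ is positive definite, $S$ and $T$ are positive semidefinite with kernel $\operatorname{span}(u)$. In particular, multiplying them by $P$ on either side leaves them unchanged. Hence

$$
ST=TS=P,\qquad TAT=TS^2T=P,\qquad \operatorname{tr}(AT)=\operatorname{tr}(S^2T)=\operatorname{tr}S. \tag{3}
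$$

## 4 CS-SVM Minimizers

We first recall the definitions of [BKVT23].

**Definition 1 (STEP setting).** Let $R\ge1$ and $\rho\in(0,1)$. In the $(R,\rho)$-STEP setting, each of the first $(1-\rho)k$ classes has $Rn_{\min}$ examples and temperature $\delta_{\rm maj}$. Each of the other $\rho k$ classes has $n_{\min}$ examples and temperature $\delta_{\rm minor}$.

**Definition 2 ($(\delta,R)$-SEL matrix).** For a positive vector $\delta$, let

$$
\Xi[c,j]:=\delta_c^{-1}\Big(I[c,j]-\frac{\delta_j^{-2}}{\sum_{l}\delta_l^{-2}}\Big),\qquad c,j\in[k].
$$

For rational $R>0$, choose a positive integer $\alpha$ such that $\alpha R$ is an integer. Let $Y_R$ be the matrix that repeats the column $e_c$ exactly $\alpha R$ times for $c\le(1-\rho)k$, and $\alpha$ times for every other $c$. The $(\delta,R)$-SEL matrix is $\hat Z:=\Xi Y_R$. Its compact SVD is written $\hat Z=V\Lambda\,(U^TY_R)$, where $\Lambda$ is positive diagonal and both $V$ and $Y_R^TU$ have orthonormal columns. (This is the normalization of $U$ used in the proofs of [BKVT23].)

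**Definition 3 ($(\delta,R)$-SELI geometry).** A pair $(W,M)$ follows this geometry if

$$
W^TW\propto V\Lambda V^T,\qquad M^TM\propto U\Lambda U^T,\qquad W^TM\propto\Xi .
$$

**Theorem 1 ([BKVT23, Thm. 1]).** *Let $d\ge k-1$. In the $(R,\rho)$-STEP setting, every minimizer $(W,H)$ of either CS-SVM has the following properties.*

**(i) [NC]** *$h_i=\mu_{y_i}$ for all $i\in[n]$.*

**(ii) [CDT]** *Under (1a), $(W,M)$ follows the $(\delta,R)$-SELI geometry.*

**(iii) [LDT]** *Under (1b), if $\tilde R:=R(\delta_{\rm minor}/\delta_{\rm maj})^2$ is rational, then $(W,MD)$ follows the $(\mathbf 1,\tilde R)$-SELI geometry.*

The STEP structure plays no role in our argument, so we prove the following statement, in Sec. B. Theorem 1 follows from it by a change of notation, given in Sec. C.

**Theorem 2.** *Let $d\ge k-1$, and let the class sizes and temperatures be arbitrary. For either CS-SVM, the optimal value is $2\operatorname{tr}S$, and $(W,H)$ is a minimizer if and only if*

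$$
W^TW=S\qquad\text{and}\qquad h_i=\delta_{y_i}^{-1}\,WTe_{y_i}\quad\text{for all } i\in[n]. \tag{4}
$$

**Angles and norms.** Eqn. (4) gives $MD=WT$. By (3), every minimizer therefore satisfies

$$
W^TW=S,\qquad (MD)^T(MD)=T,\qquad W^T(MD)=P. \tag{5}
$$

So the Gram matrices of the classifiers and of the rescaled class means are pseudoinverses of each other. This also gives Lemma A.1 a geometric meaning: any two optimal class means form an obtuse angle.

**Special tunings.** The two tuning results of [BKVT23] can be read off directly, for any class sizes.

**Corollary 2.1.** *Let $d\ge k-1$ and $\delta_c=\sqrt{n_c}$. For both losses, every minimizer has $h_i=w_{y_i}/\sqrt{n_{y_i}}$. For LDT, the classifiers also form a regular simplex: $W^TW=I-\frac1k\mathbf 1\mathbf 1^T$.*

Indeed, here $A=I$, so $S=T=P$. Then (4) gives $W^TW=P$, and hence $WT=W$.

## 5 Concluding Remarks

**Contributions.** The CDT and LDT geometries are the equality case of a single inequality. Its three remainder terms express the centering of the classifiers, the collapse of the embeddings, and the tightness of all margins.

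**Limitations.** Like Theorem 1 itself, the argument concerns global minimizers and does not show that gradient methods reach them. When $d<k-1$, the lower bound $2\operatorname{tr}S$ still holds but is not attained, and the argument does not identify the minimizers.

## A Sign Pattern of the Matrix $T$

**Lemma A.1.** *$T[c,j]<0$ whenever $c\ne j$.*

*Proof.* By (3), the square matrix $C=TA^{1/2}$ satisfies $CC^T=P$. The matrix $C^TC=A^{1/2}T^2A^{1/2}$ has the same eigenvalues, so it too is an orthogonal projection of rank $k-1$. It annihilates $A^{-1/2}u$, and therefore equals $I-xx^T$ for the positive unit vector $x\propto A^{-1/2}u$. Writing $b_c:=A[c,c]^{-1/2}$ and $v:=A^{-1/2}x$, we obtain

$$
T^2=\operatorname{diag}(b_1^2,\dots,b_k^2)-vv^T,\qquad v\text{ positive}. \tag{6}
$$

Column $c$ of (6) reads $(b_c^2I-T^2)e_c=v_cv$. Factoring the difference of squares and inverting the positive definite factor gives

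$$
(b_cI-T)e_c=v_c\,(b_cI+T)^{-1}v. \tag{7}
$$

Now take the inner product of (7) for two indices $c\neq j$:

$$
T^2[c,j]-(b_c+b_j)\,T[c,j]=v_cv_j\;v^T(b_cI+T)^{-1}(b_jI+T)^{-1}v. \tag{8}
$$

The right side is positive, because a product of commuting positive definite matrices is positive definite. Hence $(b_c+b_j)\,T[c,j]<T^2[c,j]=-v_cv_j<0$. ∎

## B Proof of Theorem 2

**Completing the square.** For every $W$ and $H$,

$$
\|W\|_F^2+\|H\|_F^2=2\operatorname{tr}S+\|Wu\|^2+\sum_{i}\big\|h_i-\delta_{y_i}^{-1}WTe_{y_i}\big\|^2+2\sum_i\delta_{y_i}^{-2}\,e_{y_i}^TTr_i . \tag{9}
$$

To check this, expand the squares in the first sum. The terms $\|h_i\|^2$ add up to $\|H\|_F^2$. By (3) and the definition of $r_i$, the other square terms and the cross terms are given by

$$
\sum_i\delta_{y_i}^{-2}\|WTe_{y_i}\|^2=\operatorname{tr}(WTATW^T)=\|W\|_F^2-\|Wu\|^2,
$$

$$
\sum_i\delta_{y_i}^{-1}e_{y_i}^TTW^Th_i=\sum_i\delta_{y_i}^{-2}e_{y_i}^TT(e_{y_i}+r_i)=\operatorname{tr}S+\sum_i\delta_{y_i}^{-2}e_{y_i}^TTr_i .
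$$

**Lower bound.** Let $(W,H)$ be feasible. Since $Tu=0$,

$$
e_{y_i}^TTr_i=\sum_{c\ne y_i}\big(-T[y_i,c]\,u_c\big)\Big(\frac{r_i[y_i]}{u_{y_i}}-\frac{r_i[c]}{u_c}\Big). \tag{10}
$$

In each summand, the first factor is positive by Lemma A.1 and the second is nonnegative by (2). Thus (10) is nonnegative, and it vanishes exactly when $r_i$ is a multiple of $u$. By (9), the cost is at least $2\operatorname{tr}S$.

**Attainment.** Pairs satisfying (4) exist, because $S$ is positive semidefinite of rank $k-1\le d$. Any such pair has $\|Wu\|^2=u^TSu=0$ and $r_i=(ST-I)e_{y_i}=-u_{y_i}u$. So all the constraints (2) hold with equality, and the last three terms of (9) vanish. The pair is therefore a minimizer, and the optimal value is $2\operatorname{tr}S$.

**Equality case.** Conversely, at any minimizer the last three terms of (9) must vanish. This means that

$$
WP=W,\qquad h_i=\delta_{y_i}^{-1}WTe_{y_i},\qquad Pr_i=0\qquad\text{for all } i .
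$$

Substituting the first two relations into the third gives $(W^TWT-P)e_{y_i}=0$. Every class has an example, so $W^TWT=P$. Multiplying on the right by $S$ yields $W^TW=W^TWP=S$. This proves (4). ∎

## C Proof of Theorem 1

By (4), $h_i$ depends only on $y_i$, which proves (i).

For (ii) and (iii), we express Definition 3 without singular vectors. The matrix $Y_R$ has full row rank, so $\Xi=V\Lambda U^T$. Consequently,

$$
V\Lambda V^T=(\Xi\,Y_RY_R^T\,\Xi^T)^{1/2},\qquad U\Lambda U^T=\Xi^T(V\Lambda V^T)^\dagger\,\Xi . \tag{11}
$$

Here $Y_RY_R^T$ is diagonal, with entry $\alpha R$ for the first $(1-\rho)k$ classes and $\alpha$ for the others.

### C.1 CDT Loss: Theorem 1 (ii)

For the $(\delta,R)$-SEL matrix we have $\Xi=PD^{-1}$, since $u\propto D^{-1}\mathbf 1$, and $Y_RY_R^T\propto N$. So (11) gives

$$
V\Lambda V^T\propto(PAP)^{1/2}=S,\qquad U\Lambda U^T\propto D^{-1}TD^{-1}.
$$

By (5), $W^TW=S$, $M^TM=D^{-1}TD^{-1}$ and $W^TM=PD^{-1}=\Xi$. These are the three conditions of Definition 3.

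### C.2 LDT Loss: Theorem 1 (iii)

For the $(\mathbf 1,\tilde R)$-SEL matrix we have $\Xi=P$, since $u\propto\mathbf 1$. Also $Y_{\tilde R}Y_{\tilde R}^T\propto A$, because the majority and minority entries of $A=ND^{-2}$ are in the ratio $\tilde R$. So (11) gives

$$
V\Lambda V^T\propto S,\qquad U\Lambda U^T\propto T.
$$

The three identities in (5) are then the conditions of Definition 3 for the pair $(W,MD)$. ∎
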